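# Rolling Horizon Procedures for Large Fleets: The Worst Case Error and the Horizon It Requires

Claude

*Autonomous unpublished manuscript*

**Abstract**

Error bounds for rolling horizon procedures that rest on a Doeblin coefficient deteriorate exponentially with the size of the system. We determine how much of this deterioration is real for a nonhomogeneous fleet of $M$ units. The units move independently, each with Doeblin coefficient at most $\beta<1$. They interact through a convex cost of their average load, with $L$-Lipschitz gradient, and marginal costs are bounded by $\bar C$. Let $\delta=\min\{\bar C,\,L(1/T+1/\sqrt M)\}$. For large $M$ and horizons $T$ up to an exponential in $M$, the worst case average error per unit of the rolling horizon procedure is of order $\delta$. That of the best procedure with a $T$ period forecast is of order $\delta/T$. Both statements hold up to factors depending only on $\beta$ and an additive term geometric in $T$. Consequently, the horizon that guarantees a small error $\epsilon$ grows exponentially with $M$ until $M$ is of order $(L/\epsilon)^2$, and then falls to a value independent of $M$. The upper bound is applied to vehicle dispatching.

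---

A planner who cannot forecast indefinitely usually solves a $T$ period problem, acts on its first decision, and solves again one period later. Alden and Smith [1987] showed that uncertainty supports this practice. If the transitions of a nonhomogeneous Markov Decision Process have Doeblin coefficient $\beta$, the average error is at most $\beta^T$ times a bound on one period costs. They obtained a horizon of two weeks for five vehicles, and closed by suspecting that their bound would grow with the fleet. The difficulty is general. If each of $M$ independent units has coefficient $\beta$, the fleet can have coefficient $1-(1-\beta)^M$, and the guaranteed horizon is exponential in $M$. Is this a weakness of the bound, or does uncertainty about individual units fail to justify short term planning for the whole?

Later work leaves this question open. The bounds of Hernández-Lerma and Lasserre [1990] and of Zhang, Nakahira and Qu [2024] rely on discounting or on mixing of the entire system. Gast and Narasimha [2025] obtain error $\epsilon+O(1/\sqrt M)$ for restless bandits with a horizon independent of $M$, and Narasimha and Gast [2025] treat unlike arms. Their data are homogeneous in time, and their analysis uses prices taken from a steady state. Turnpike theorems for large populations, such as those of Cardaliaguet et al. [2013] and Bayraktar and Jian [2026], use homogeneous data and strictly convex control costs. On the negative side, Lin et al. [2012] and Müller and Grüne [2016] give deterministic examples in which long horizons do not remove the error. The dynamics in those examples have no randomness to make them forget.

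In this paper we find the order of the worst case error, in both $T$ and $M$, for fleets coupled through a convex cost. The data may vary arbitrarily over time, the units may differ, and no strict convexity is assumed. The constants do not depend on the numbers of states, decisions or resources. Errors are measured against the exact optimum for $M$ units.

Section 1 formulates the problem. In Section 2 we obtain an upper bound by gradually exchanging units between two optimally run fleets. An exchange spread over $n$ periods costs order $L/n$ for its speed and order $Ln/M$ for its randomness, which accounts for the terms $1/T$ and $1/\sqrt M$. In Section 3 we show that both terms are necessary, and that the second persists for exponentially many periods. We also show that carrying out half of each plan before solving again is essentially the best use of a forecast. It improves the worst case by a factor of order $T$, a sharp form of the advantage that Alden and Smith noticed in the full roll bound of Bean, Birge and Smith [1987]. Section 4 considers vehicle dispatching.

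## 1 The Fleet Problem and Its Planning Procedures

We first describe the class of problems and the measure of error.

### 1.1 The Markov Decision Process

There are $M$ units. In period $k=1,2,\dots$, each unit occupies one of finitely many states, and each state has a finite nonempty set of decisions. The planner observes all the states and selects a decision for every unit. Let $z_m$ denote the *pair* formed by the state and decision of unit $m$, and let $z=(z_1,\dots,z_M)$.

Given $z$, the units move independently, unit $m$ according to a distribution $P_m^k(z_m,\cdot)$. A pair has a cost $c_m^k(z_m)$ and a vector of *loads* $g_m^k(z_m)$ in a Euclidean space. The cost per unit in period $k$ is

$$C^k(z)=\frac1M\sum_{m}c_m^k(z_m)+\phi^k\Big(\frac1M\sum_m g_m^k(z_m)\Big).$$

All sets and dimensions may depend on $k$. We fix $0<\beta<1$, $L>0$ and $\bar C>0$, and assume the following for all $k$ and $m$.

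**(A1)** There is a distribution $\nu_m^k$ such that $P_m^k(z_m,\cdot)\ge(1-\beta)\nu_m^k$ for every pair $z_m$.

**(A2)** The function $\phi^k$ is convex and has an $L$-Lipschitz gradient. Loads are scaled so that $|g_m^k(z_m)-g_m^k(z_m')|\le1$ for all $z_m,z_m'$.

**(A3)** Changing the pair of one unit changes $C^k$ by at most $\bar C/M$.

Assumption (A1) is the decomposition of Alden and Smith, imposed on one unit at a time. It lets us generate a transition by tossing a coin. With probability $1-\beta$ the unit is *reset* to a state drawn from $\nu_m^k$, and otherwise it moves according to the residual distribution. By (A3), the values of $C^k$ lie in an interval of length $\bar C$.

For $l\le k$, let $V^{l,k}(x)$ be the least expected cost of periods $l$ through $k$ when the fleet begins period $l$ in state $x$. Let $Q^{l,k}(z)$ be the same quantity when the pairs of period $l$ are prescribed to be $z$. The *span* of a function is its maximum minus its minimum.

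### 1.2 The Procedures and Their Errors

A *$T$ period procedure* is any rule, possibly randomized, whose decision in period $l$ depends only on the observed history and the data of periods $1$ through $l+T-1$. Two such rules concern us especially.

**Rolling Horizon Procedure.** In every period $l$, solve the problem for periods $l$ through $l+T-1$ and implement its first decision.

**Half Roll Procedure.** Solve the same problem, follow its optimal state dependent policies for $\lfloor T/2\rfloor$ periods, and then solve again.

Ties may be broken in any way. If a strategy has expected cost $J_H(x)$ over the first $H$ periods from state $x$, its *error* is

$$\limsup_{H\to\infty}\ \frac1H\max_x\big(J_H(x)-V^{1,H}(x)\big).$$

The error bounds the excess of its average cost over that of any other strategy, including one chosen with knowledge of all future data.

Let $e_{\rm roll}(T,M)$ be the supremum of the rolling horizon error over all fleets of $M$ units satisfying (A1)–(A3). Let $e_{\rm best}(T,M)$ be the infimum of the corresponding supremum over all $T$ period procedures.

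## 2 An Error Bound That Does Not Grow with the Fleet

Suppose two copies of the fleet are run with different horizons. If they ever occupy the same state, they can trade futures at no cost. This is Doeblin's coupling argument, and the wait for it can be exponentially long. Individual units meet often, however, so we let them trade futures one at a time.

### 2.1 Exchanging Units Between Two Fleets

An exchange preserves the sum of the individual costs. The first lemma bounds its effect on the shared cost.

**Lemma 2.1** *Let $\phi$ be convex with $L$-Lipschitz gradient. For all vectors $v,d,\xi$ and all $0<\theta<1$,*

$$\phi(v+\xi)+\phi(v+d-\xi)-\phi(v)-\phi(v+d)\le\frac{L\,|\xi-\theta d|^2}{4\theta(1-\theta)}.$$

**Proof:** See Appendix. ∎

The second lemma provides a schedule suited to this denominator. For an integer $n\ge2$, let $\theta_t=\sin^2(\pi t/2n)$ for $0\le t\le n$, with $\theta_t=0$ for $t<0$ and $\theta_t=1$ for $t>n$. Let $A$ be geometric, with $P\{A=j\}=(1-\beta)\beta^j$ for $j\ge0$. Put

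$$\bar\theta_t=E\,\theta_{t-A},\qquad \tau=\frac{1+\sqrt\beta}{1-\sqrt\beta}.$$

**Lemma 2.2** *For all $t$,*

$$\operatorname{Var}(\theta_{t-A})\le\frac{4\tau^2}{n^2}\,\bar\theta_t(1-\bar\theta_t).$$

*Moreover, $1-\bar\theta_t\le\beta^{t-n}$ for $t\ge n$, and $\sum_{t\ge n}(1-\bar\theta_t)\le\tau^2/(10n)$.*

**Proof:** See Appendix. ∎

Let $\beta_M=1-(1-\beta)^M$. Define $\Delta(T)$ to be the smallest of

$$\Delta_1=L\Big(\frac{3\tau^2}{T}+\frac{2\tau}{\sqrt M}\Big)+\frac{\bar C\beta^{\lfloor T/2\rfloor}}{1-\beta},\qquad
\Delta_2=\frac{2\beta\bar C}{1-\beta},\qquad
\Delta_3=\frac{\bar C\beta_M^{T}}{1-\beta_M}.$$

The new bound is $\Delta_1$. The other two are of the classical kind, and we include them because the same construction yields them. The use of two opposite slow deformations, whose first order costs cancel, is borrowed from statistical mechanics (Pfister [1981]).

**Theorem 2.3** *Assume (A1)–(A3). If $T\ge3$ and $k'\ge k\ge l+T-1$, then*

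$$\operatorname{span}\big(Q^{l,k'}-Q^{l,k}\big)\le\Delta(T).$$

**Proof:** Number the periods so that $l=0$, and fix $z$ and $z'$. Let fleet $Z$ start from $z$, act optimally for the horizon ending at $k$, and follow any fixed policies afterwards. Let fleet $Z'$ start from $z'$ and act optimally for the horizon ending at $k'$. Use the same reset coins and reset states for unit $m$ in both fleets, independently over units and periods.

*The hybrid fleets.* Unit $m$ of fleet $Y$ copies its pairs from $Z$ until it is *exchanged*, and from $Z'$ thereafter. Unit $m$ of fleet $Y'$ does the opposite. We allow an exchange only at the start of a period that the unit has entered by a reset. The choice may depend on the past and on auxiliary random variables drawn at the outset.

At such a moment the two copies of the unit have the same state. The next state of a hybrid unit is therefore always the next state of the unit it is currently copying. Given the joint past, the units of each hybrid thus move independently with the correct distributions. Hence $Y$ and $Y'$ are generated by admissible randomized strategies starting from $z$ and $z'$.

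It follows that $Q^{0,k'}(z)$ is at most the expected cost of $Y$ through period $k'$. Likewise $Q^{0,k}(z')$ is at most the expected cost of $Y'$ through period $k$. Put

$$\eta_t=E\big[C^t(Y_t)+C^t(Y'_t)-C^t(Z_t)-C^t(Z'_t)\big],$$

and let $q_t$ be the expected fraction of units not yet exchanged in period $t$. We have $\eta_0=0$, and (A3) gives $E[C^t(Y_t)-C^t(Z_t')]\le\bar Cq_t$. Therefore

$$\big(Q^{0,k'}-Q^{0,k}\big)(z)-\big(Q^{0,k'}-Q^{0,k}\big)(z')\le\sum_{t=1}^{k}\eta_t+\bar C\sum_{t\ge T}q_t. \tag{1}$$

*The classical bounds.* If all units are exchanged at their first simultaneous reset, then $\eta_t=0$ and $q_t=\beta_M^t$. This gives $\Delta_3$. If each unit is exchanged at its own first reset, then $q_t=\beta^t$. By (A3), period $t$ then contributes at most $2\bar C\beta^t$ to the comparison when $t\le k$, and at most $\bar C\beta^t$ when $t>k$. This gives $\Delta_2$.

*The gradual exchange.* Draw $U_1,\dots,U_M$ uniformly from $(0,1]$, independently of each other and of everything else. Exchange unit $m$ in the first period $t$ that it enters by a reset and in which $U_m\le\theta_t$.

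Add fictitious independent reset coins for the periods $t\le0$. They have no effect, since $\theta_t=0$ there. Fix $t\ge1$, and let $t-A_m$ be the last period up to $t$ that unit $m$ entered by a reset. Then $A_m$ is distributed as $A$. Since the schedule is nondecreasing, the indicator $I_m$ that unit $m$ has been exchanged equals one exactly when $U_m\le\rho_m$, where $\rho_m=\theta_{t-A_m}$. In particular, $q_t=1-\bar\theta_t$ and $0<\bar\theta_t<1$.

Let $v$ be the average load of $Z_t$. Let $d_m$ be the load of unit $m$ in $Z'_t$ minus its load in $Z_t$, and put

$$d=\frac1M\sum_m d_m,\qquad \xi=\frac1M\sum_m I_md_m .$$

The individual costs cancel in $\eta_t$, so that

$$\eta_t=E[\psi(\xi)-\psi(0)],\qquad\text{where }\ \psi(\xi)=\phi^t(v+\xi)+\phi^t(v+d-\xi).$$

Condition on $Z$, $Z'$ and all the coins. The $I_m$ are then independent with means $\rho_m$. Since $|d_m|\le1$, the conditional expectation of $|\xi-\bar\theta_td|^2$ is at most

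$$\frac1{M^2}\sum_m\rho_m(1-\rho_m)+\frac1M\sum_m(\rho_m-\bar\theta_t)^2 .$$

Taking expectations, and using Lemma 2.2 and $E\rho_m(1-\rho_m)\le\bar\theta_t(1-\bar\theta_t)$, we get

$$E|\xi-\bar\theta_td|^2\le\bar\theta_t(1-\bar\theta_t)\Big(\frac1M+\frac{4\tau^2}{n^2}\Big).$$

Lemma 2.1 now gives

$$\eta_t\le L\Big(\frac1{4M}+\frac{\tau^2}{n^2}\Big). \tag{2}$$

We use (2) for $t<n$. For $t\ge n$, observe that $\psi(0)=\psi(d)$ and $|\nabla\psi(\xi)|\le L|2\xi-d|\le L$. Convexity gives $\psi(\xi)-\psi(d)\le L|\xi-d|$, and so $\eta_t\le Lq_t$. By Lemma 2.2, for $2\le n\le T$ the right side of (1) is at most

$$L\Big(\frac n{4M}+\frac{1.1\,\tau^2}{n}\Big)+\frac{\bar C\beta^{T-n}}{1-\beta}.$$

Take $n=\min\{\lceil T/2\rceil,\lceil2\tau\sqrt M\rceil\}$. Then

$$2\le n\le3\tau\sqrt M,\qquad \frac1n\le\frac2T+\frac1{2\tau\sqrt M},\qquad T-n\ge\lfloor T/2\rfloor,$$

and $\Delta_1$ follows. ∎

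### 2.2 Error Bounds for the Two Procedures

Theorem 2.3 limits how far the distant future can alter the comparison between two present decisions. Summing over time gives the error bounds.

**Theorem 2.4** *Assume (A1)–(A3) and let $T\ge6$. The error of the rolling horizon procedure is at most $\Delta(T)$. The error of the half roll procedure is at most $\Delta(\lceil T/2\rceil)/\lfloor T/2\rfloor$.*

**Proof:** Fix $H$. Suppose a plan is made in period $l$ and state $x$, with $k=l+T-1\le H$, and is followed through period $j-1$. Let $X_j$ be the state in period $j$, and define the loss of the plan as

$$E\Big[\sum_{t=l}^{j-1}C^t+V^{j,H}(X_j)\Big]-V^{l,H}(x).$$

The expected losses of successive plans telescope. Their sum is $J_H-V^{1,H}$, apart from at most $T\bar C$ for the final periods.

In the rolling horizon procedure the chosen $\hat z$ minimizes $Q^{l,k}$ among the choices available at $x$. Let $z^*$ minimize $Q^{l,H}$ among the same choices. By Theorem 2.3 the loss is

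$$Q^{l,H}(\hat z)-Q^{l,H}(z^*)\le Q^{l,k}(\hat z)-Q^{l,k}(z^*)+\Delta(T)\le\Delta(T).$$

In the half roll procedure $j=l+\lfloor T/2\rfloor$. Put $D=V^{j,H}-V^{j,k}$. The loss equals $V^{l,k}(x)+E\,D(X_j)-V^{l,H}(x)$. Since $V^{l,H}\ge V^{l,k}+\min D$, it is at most the span of $D$. The values of $D$ lie between the extreme values of $Q^{j,H}-Q^{j,k}$, so this span is at most $\Delta(\lceil T/2\rceil)$. One such loss is incurred every $\lfloor T/2\rfloor$ periods. ∎

For a large fleet the $T$ period problem cannot in general be solved exactly. Its usual *relaxation* replaces the average load inside $\phi^k$ by its expectation. This is a convex program in the probabilities of each unit's pairs, subject to flow balance, and its size is linear in $M$. A solution is implemented by letting the units randomize independently. The estimate of the resulting gap is standard (see Bonnans et al. [2023]).

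**Corollary 2.5** *If plans are obtained from the relaxation, Theorem 2.4 holds with $LT/(4M)$ added to each value of $\Delta$.*

**Proof:** The pair probabilities under any strategy satisfy flow balance. By Jensen's inequality, the value of the relaxation is therefore at most $V^{l,k}(x)$.

A random vector whose range has diameter at most one has variance at most $1/2$. Under independent randomization the average load thus has variance at most $1/(2M)$. By (A2), the expected cost in each period exceeds the relaxed cost by at most $L/(4M)$. The plan is within $LT/(4M)$ of optimal, and the bound on each loss in the preceding proof grows by at most this amount. ∎

For $T\le\sqrt M$ the added term is at most $L/(4\sqrt M)$, so the order of $\Delta_1$ is unchanged.

## 3 Matching Lower Bounds

The term $L/\sqrt M$ in $\Delta_1$ does not decrease with $T$. It is also much larger than the gap of order $L/M$ per period between the fleet and its relaxation. Nevertheless it cannot be removed. We construct a fleet of identical units that remembers a decision for exponentially many periods, although each unit forgets at rate $\beta$.

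### 3.1 A Fleet That Remembers

Let $\gamma=(\beta/72)^2$. Throughout this subsection $M\ge4/\gamma$ and $2\le T\le e^{\gamma M}$. Put

$$w=\max\Big\{\frac1{\sqrt M},\ \frac{\sqrt\beta}{12\,T}\Big\}.$$

In period $k$ each unit, whatever its state, chooses a *label* from $\{0,1,\dots,k\}$. Label $0$ is neutral and label $k$ is new. A unit that chooses $j$ becomes blank with probability $1-\beta$. Otherwise it enters state $(j,+)$ or $(j,-)$ with equal probability. In period $k$ define

- $u_j^k$, the fraction of units choosing $j$;
- $y_j^k$, the number of units in states $(j,\pm)$, divided by $\beta M$;
- $p_j^k$, the number in state $(j,+)$ minus the number in state $(j,-)$, divided by $M$;
- $s^k=\sum_jy_j^k$, and the vector $r^k=(u_j^k-y_j^k)_{1\le j<k}$.

Given the history through period $k$, the expectation of $y_j^{k+1}$ is $u_j^k$. Define

$$h(t)=\begin{cases}0,&t\le0,\\ t^2/(2w),&0\le t\le w,\\ t-w/2,&t\ge w,\end{cases}
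\qquad b(t)=\sqrt{w^2+t^2}-w.$$

Note that $t-w/2\le h(t)\le t_+$ for all $t$, where a subscript $+$ denotes the positive part. The shared cost is $G^k+B^k$, where

$$G^k=h\big(h(|r_+^k|)+s^k-1\big),\qquad B^k=\sum_{j}b(p_j^k).$$

When $w>1/\sqrt M$ the second term is not needed, and we replace $b$ by zero.

The term $G^k$ charges for increasing the use of an old label other than $0$. By itself it can be evaded by increasing that use slowly. The term $B^k$ makes slow changes costly, because a fleet divided among labels loses the benefit of pooling its random signs.

The individual costs involve a constant $0<a\le1/2$ and a set of *rewarded* labels $j\ge1$, some of which are *reclaimed*.

- Choosing label $k$ in period $k$ costs $a$.
- If $j$ is rewarded, choosing $j$ in period $j+T-1$ earns $2a$.
- If $j$ is also reclaimed, being in a state $(j,\pm)$ in period $j+T$ costs $2a/\beta$.

In expectation, the last charge exactly cancels the reward.

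**Lemma 3.1** *This fleet satisfies (A1)–(A3) with $L=K/w$ and $\bar C=K$, where $K=80/\beta^2$.*

**Proof:** See Appendix. ∎

The distributions of $s^{k+1}$ and $\sum_jp_j^{k+1}$ do not depend on any decision. The controllable parts of the shared cost are therefore

$$X^k=G^k-h(s^k-1),\qquad W^k=E[B^{k+1}\mid u^k]-E\,b\Big(\sum_jp_j^{k+1}\Big).$$

Since $h$ is nondecreasing and nonnegative, $X^k\ge0$.

Call a decision *unanimous* if all units choose the same label, and that label is neutral, or new, or the one they all chose in the preceding period. A unanimous decision has $W^k=0$, since at most one $p_j^{k+1}$ is nonzero. It also has $X^k=0$. Indeed, for a neutral or new label $r_+^k=0$. For any other repeated label $|r^k_+|=(1-s^k)_+$. This vanishes when $s^k\ge1$, and when $s^k<1$ it gives $G^k=0=h(s^k-1)$.

The next lemma says that a reward cannot be collected cheaply by adopting its label late.

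**Lemma 3.2** *We have $W^k\ge0$. There is a constant $0<a\le1/2$, depending only on $\beta$, such that for every strategy and every label $j\ge1$,*

$$2a\,E\,u_j^{j+T-1}\le2a\,u_j^j+\frac a2+E\sum_{k=j}^{j+T-2}\big(W^k+X^{k+1}\big).$$

*The expectations are conditional on the history through the decision of period $j$.*

**Proof:** See Appendix. ∎

### 3.2 The Worst Case Error and the Required Horizon

We can now state the main result.

**Theorem 3.3** *There are positive constants $\kappa_1,\kappa_2$, depending only on $\beta$, with the following property. Let $\gamma=(\beta/72)^2$, $M\ge4/\gamma$ and $6\le T\le e^{\gamma M}$, and put*

$$\delta=\min\Big\{\bar C,\ L\Big(\frac1T+\frac1{\sqrt M}\Big)\Big\}.$$

*Then*

$$\kappa_1\delta\le e_{\rm roll}(T,M)\le\kappa_2\big(\delta+\bar C\beta^{T/2}\big),$$

$$\frac{\kappa_1\delta}{T}\le e_{\rm best}(T,M)\le\frac{\kappa_2\big(\delta+\bar C\beta^{T/4}\big)}{T}.$$

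*The half roll procedure achieves the last upper bound. Both lower bounds hold for fleets of identical units.*

**Proof:** The upper bounds follow from Theorem 2.4, using $\Delta_1$ and $\Delta_2$. For the lower bounds we use the fleet of Section 3.1, with $a$ as in Lemma 3.2, and rescale its costs at the end.

*The rolling horizon procedure.* Let every label $j\ge1$ be rewarded and reclaimed. In the problem for periods $l$ through $l+T-1$, every reward is cancelled except that of label $l$. Up to a term independent of the decisions, the expected cost of a plan is

$$E\Big[\sum_{k=l}^{l+T-1}\big(a\,u_k^k+X^k\big)+\sum_{k=l}^{l+T-2}W^k-2a\,u_l^{l+T-1}\Big].$$

Choosing label $l$ unanimously throughout gives $-a$. By Lemma 3.2, any plan gives at least $-a\,u_l^l-a/2$. Every optimal plan therefore has $u_l^l\ge1/2$, whatever the current state.

The procedure thus pays at least $a/2$ for new labels in every period. Over $H$ periods at most one reward remains uncancelled, so its controllable cost is at least $Ha/2-2a$. Always choosing label $0$ has controllable cost zero. The error is at least $a/2$.

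*An arbitrary procedure.* Divide time into blocks of $T+1$ periods, and reward only the label $j$ that is new at the start of each block. Decide by independent fair coins which of these labels are reclaimed. The coin for $j$ affects only the data of period $j+T$. Under any $T$ period procedure it is therefore independent of $u_j^j$.

If $j$ is reclaimed, the expected controllable cost of its block is at least $a\,Eu_j^j$. Otherwise Lemma 3.2, applied conditionally on all the coins, shows that it is at least $-a\,Eu_j^j-a/2$. The average of these two bounds is $-a/4$.

A planner who knows the data can choose label $0$ throughout a reclaimed block and label $j$ throughout any other. The expected controllable cost is then $-a/2$ per block. Hence, when $H$ is a multiple of $T+1$, the expectation over the coins of $(J_H-V^{1,H})/H$ is at least $a/(4(T+1))$. These ratios are bounded, so by Fatou's lemma the expectation of their upper limit is at least as large. Some sequence of coins therefore gives the procedure an error of at least $a/(4(T+1))$.

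*Scaling.* Multiply all costs by $\min\{\bar C,Lw\}/K$. By Lemma 3.1 the resulting fleet satisfies (A1)–(A3) with the prescribed constants. Since $w\ge(\sqrt\beta/24)(1/T+1/\sqrt M)$, the multiplier is at least $\sqrt\beta\,\delta/(24K)$. Both lower bounds follow. ∎

Inverting the theorem gives the horizon a planner must use. Let $T^*_\epsilon(M)$ be the least $T\ge6$ for which $e_{\rm roll}(T,M)\le\epsilon$.

**Corollary 3.4** *There are positive constants $\kappa_3,\kappa_4$, depending only on $\beta$, such that the following hold for $M\ge4/\gamma$ and $0<\epsilon<\kappa_3\bar C$.*

1. *If $\sqrt M<\kappa_3L/\epsilon$, then*
$$e^{\gamma M}<T_\epsilon^*(M)\le e^{\kappa_4M}\ln(\bar C/\epsilon).$$
2. *If $\sqrt M\ge\kappa_4L/\epsilon$, then*
$$\kappa_3\frac L\epsilon\le T_\epsilon^*(M)\le\kappa_4\Big(\frac L\epsilon+\ln\frac{\bar C}\epsilon\Big).$$

**Proof:** Take $\kappa_3\le\min\{\kappa_1,1/e\}$, so that $\ln(\bar C/\epsilon)>1$. In the first case $\kappa_1\delta>\epsilon$ for every $T$, and Theorem 3.3 excludes all $T\le e^{\gamma M}$. The upper bound holds because $\Delta_3\le\epsilon$ once

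$$T\ge(1-\beta)^{-M}\Big(M\ln\frac1{1-\beta}+\ln\frac{\bar C}\epsilon\Big).$$

In the second case, for large $\kappa_4$, each of the three terms of $\Delta_1$ is at most $\epsilon/3$ at the stated horizon. For the lower bound, if $T_\epsilon^*\le e^{\gamma M}$, then Theorem 3.3 gives $\epsilon\ge\kappa_1L/T^*_\epsilon$. Otherwise $T_\epsilon^*>\gamma M\ge\gamma\kappa_4L/\epsilon$, which suffices when $\kappa_4\ge\kappa_3/\gamma$. ∎

For fixed $L$ and small $\epsilon$, the required horizon is therefore not monotone in the size of the fleet. It is exponential below a critical size of order $(L/\epsilon)^2$, and bounded independently of $M$ above it.

If instead the shared cost sharpens as the fleet grows, with $L\ge\bar C\sqrt M$, the first case applies to every large $M$. An exponential horizon is then needed merely to bring the error below a fixed fraction of $\bar C$. In this sense the exponential growth of the Alden–Smith bound is real, for every $\beta>0$.

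## 4 An Application to Vehicle Dispatching

Consider $M$ vehicles serving any number of stations. Each morning a vehicle either waits or is assigned to depart from some station $j$, at cost $C$ if it must first be moved there. Assignments are made before the day's demands $N_j$ are known. An assigned vehicle departs whether or not it obtains a load, in the manner of Powell, Sheffi and Thiriez [1984]. Its destination is random, with a distribution depending on the station and the day.

If $n_j$ vehicles depart from $j$, they earn $R\min\{n_j,N_j\}$. Each night, with probability $1-\beta$, a vehicle is withdrawn and replaced at a station drawn from a given distribution. Vehicles move independently of each other and of demand. Demands are independent from day to day and their distributions may change arbitrarily, provided that each $N_j/M$ has a density bounded by $1/\sigma$. Thus $\sigma$ measures the uncertainty of demand relative to the size of the fleet.

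Let $u_j=n_j/M$. The expected shared cost per vehicle is

$$-R\sum_jE\min\{u_j,N_j/M\}.$$

This function is convex. Its $j$th partial derivative is $-R\,P\{N_j/M>u_j\}$, which is $(R/\sigma)$-Lipschitz. Assign to a departure from $j$ the $j$th coordinate vector divided by $\sqrt2$ as its load, and assign load zero to waiting. Then (A1)–(A3) hold with $L=2R/\sigma$ and $\bar C=R+C$. By Theorem 2.4, for $T\ge6$ the rolling horizon error per vehicle per day is at most

$$\frac{6\tau^2R}{\sigma T}+\frac{4\tau R}{\sigma\sqrt M}+\frac{(R+C)\beta^{\lfloor T/2\rfloor}}{1-\beta}.$$

The number of stations does not appear. For a fixed relative accuracy, a horizon of order $1+1/\sigma$ days suffices whenever $\sigma\sqrt M$ is large enough. If the relative uncertainty of demand stays fixed as the fleet grows, as it does under market-wide fluctuations, one horizon serves all sufficiently large fleets. The half roll procedure reduces the bound by a further factor of order $T$, apart from the geometric term. The constants are conservative, and the bound is meant to show how the horizon scales.

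Fluctuations of Poisson size correspond to $\sigma$ of order $1/\sqrt M$, where the second term no longer tends to zero. Corollary 3.4 shows that at this scale no argument using only $\beta$, $L$ and $\bar C$ can guarantee a small relative error with a subexponential horizon. This is a statement about the worst case over the class, and the fleets that attain it depend on $T$ and $M$. It does not determine the horizon for the particular three station example of Alden and Smith. There an unloaded vehicle stays behind, so the transitions themselves are coupled, and that case remains open.

## Appendix

**Proof of Lemma 2.1:** Let $\psi(\xi)=\phi(v+\xi)+\phi(v+d-\xi)$. This function is convex and has a $2L$-Lipschitz gradient. It therefore satisfies

$$\psi(\xi')\ge\psi(\xi)+\langle\nabla\psi(\xi),\xi'-\xi\rangle+\frac{|\nabla\psi(\xi')-\nabla\psi(\xi)|^2}{4L}$$

for all $\xi,\xi'$ (Nesterov [2004], Theorem 2.1.5). Since $\psi(d-\xi)=\psi(\xi)$, we have $\psi(d)=\psi(0)$ and $\nabla\psi(d)=-\nabla\psi(0)$.

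Write $p=\nabla\psi(\xi)$ and $q=\nabla\psi(0)$. Apply the inequality at $\xi'=0$ and at $\xi'=d$, and add the results with weights $1-\theta$ and $\theta$. This gives

$$\psi(\xi)-\psi(0)\le\langle p,\xi-\theta d\rangle-\frac{(1-\theta)|q-p|^2+\theta|q+p|^2}{4L}.$$

The numerator equals $|q-(1-2\theta)p|^2+4\theta(1-\theta)|p|^2$. Hence

$$\psi(\xi)-\psi(0)\le|p|\,|\xi-\theta d|-\frac{\theta(1-\theta)}{L}|p|^2\le\frac{L|\xi-\theta d|^2}{4\theta(1-\theta)}.\qquad∎$$

**Proof of Lemma 2.2:** Let $\omega=\pi/(2n)$ and $\sigma_t=\sqrt{\theta_t(1-\theta_t)}$. For $1\le t\le n$,

$$\theta_t-\theta_{t-1}=\sin\omega\,\sin((2t-1)\omega),\qquad\sigma_t+\sigma_{t-1}=\cos\omega\,\sin((2t-1)\omega).$$

For other $t$ the increment is zero. Since $\omega\le\pi/4$, we have $\tan\omega\le2/n$. Thus for all $t$,

$$0\le\theta_t-\theta_{t-1}\le\frac2n(\sigma_t+\sigma_{t-1}). \tag{3}$$

Let $\|\cdot\|$ denote the $L^2$ norm of a random variable. For any bounded $F$,

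$$\|F(A)\|^2=(1-\beta)F(0)^2+\beta\|F(A+1)\|^2. \tag{4}$$

Apply (4) to $F(j)=\theta_t-\theta_{t-j}$ and use the triangle inequality. We get

$$\|\theta_t-\theta_{t-A}\|\le\sqrt\beta\,\big(\|\theta_t-\theta_{t-A}\|+\|\theta_{t-A}-\theta_{t-A-1}\|\big).$$

Identity (4) also gives $\|\sigma_{t-A-1}\|\le\beta^{-1/2}\|\sigma_{t-A}\|$. Combining these with (3),

$$\|\theta_t-\theta_{t-A}\|\le\frac{\sqrt\beta}{1-\sqrt\beta}\cdot\frac2n\big(1+\beta^{-1/2}\big)\|\sigma_{t-A}\|=\frac{2\tau}n\|\sigma_{t-A}\|.$$

The left side is at least the standard deviation of $\theta_{t-A}$. By Jensen's inequality, $\|\sigma_{t-A}\|^2\le\bar\theta_t(1-\bar\theta_t)$. This proves the first assertion.

For $t\ge n$, the quantity $1-\theta_{t-A}$ vanishes unless $A\ge t-n$. Since $A$ is memoryless, $1-\bar\theta_t=\beta^{t-n}(1-\bar\theta_n)$, which proves the second assertion.

Finally, $1-\theta_{n-j}\le\omega j$ for all $j\ge0$, so $1-\bar\theta_n\le\omega\beta/(1-\beta)$. Also $\tau^2=(1+\sqrt\beta)^4/(1-\beta)^2\ge16\beta/(1-\beta)^2$. Therefore

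$$\sum_{t\ge n}(1-\bar\theta_t)\le\frac{\omega\beta}{(1-\beta)^2}\le\frac{\pi\tau^2}{32n}\le\frac{\tau^2}{10n}.\qquad∎$$

**Proof of Lemma 3.1:** Assumption (A1) holds with $\nu$ concentrated on the blank state.

The vector $(u,y,p,s)$ is an average over units of vectors of squared length at most $2+2/\beta^2\le4/\beta^2$. These vectors have diameter at most $4/\beta$. Regard $G$ and $B$ as functions of unrestricted variables $(u,y,p,s)$.

The function $r\mapsto h(|r_+|)$ is the Moreau envelope, with parameter $w$, of the distance to the nonpositive orthant. It is therefore convex and $1$-Lipschitz, with a $(1/w)$-Lipschitz gradient. The argument of the outer $h$ in $G$ is then convex, and its gradient has length at most $\sqrt3$ and is $(2/w)$-Lipschitz.

The function $h$ is convex, with $0\le h'\le1$, and $h'$ is $(1/w)$-Lipschitz. It follows that $G$ is convex with a $(5/w)$-Lipschitz gradient. The term $B$ involves different variables, and $0\le b''\le1/w$. Multiplying the load vectors by $\beta/4$ now gives (A2) with $L=80/(\beta^2w)$.

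Changing one pair changes $G$ by at most $4\sqrt3/(\beta M)$. It changes $B$ by at most $2/M$, because $b$ is $1$-Lipschitz. It changes the average individual cost by at most $5a/(\beta M)$. The total is less than $12/(\beta M)\le K/M$, which is (A3). ∎

**Proof of Lemma 3.2:** We first bound $W^k$ from below, and then follow the fraction of units using label $j$.

*Step 1: the cost of a divided fleet.* If $w>1/\sqrt M$, then $W^k=0$. Suppose $w=1/\sqrt M$. Write $b(t)=\chi(t^2)$, where $\chi(t)=\sqrt{w^2+t}-w$ is concave and $\chi(0)=0$.

Given the decisions of period $k$, the variables $p_i=p_i^{k+1}$ are independent and symmetric. Condition on their absolute values and apply Jensen's inequality, and then use the subadditivity of $\chi$. For any set of labels this gives

$$E\,b\Big(\sum_i p_i\Big)\le E\,\chi\Big(\sum_ip_i^2\Big)\le\sum_iE\,b(p_i). \tag{5}$$

In particular, $W^k\ge0$.

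Now suppose that $1/24\le u_j^k\le23/24$, and put $p=p_j$ and $q=\sum_{i\ne j}p_i$. Apply (5) to the labels other than $j$, and apply its first inequality to the independent symmetric variables $p$ and $q$. We obtain

$$W^k\ge E\big[\chi(p^2)+\chi(q^2)-\chi(p^2+q^2)\big].$$

By concavity, the expression in brackets is nonnegative and nondecreasing in both $p^2$ and $q^2$.

Each of $Mp$ and $Mq$ is a sum $S$ of $N\ge M/24$ independent symmetric terms, whose second and fourth moments equal $\beta$. Since $N\beta\ge1$, we have $ES^2=N\beta$ and $ES^4\le4(N\beta)^2$. The Paley–Zygmund inequality gives $P\{S^2\ge N\beta/2\}\ge1/16$. With probability at least $1/256$, therefore, both $p^2$ and $q^2$ are at least $\beta w^2/48$. Hence

$$W^k\ge\kappa_0w,\qquad\kappa_0=\frac{2\sqrt{1+\beta/48}-\sqrt{1+\beta/24}-1}{256}. \tag{6}$$

Strict concavity of the square root shows that $\kappa_0>0$. Set $a=\kappa_0\sqrt\beta/6$, which is less than $1/2$.

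*Step 2: one period.* Let $k\ge j$, and write $u=u_j^k$, $u'=u_j^{k+1}$, $y=y_j^{k+1}$ and $s=s^{k+1}$. From $t-w/2\le h(t)\le t_+$ we get

$$X^{k+1}\ge h(|r_+^{k+1}|)-|s-1|-\frac w2\ge u'-y-|s-1|-w.$$

Consequently

$$u'\le u+X^{k+1}+\zeta,\qquad\text{where }\ \zeta=|y-u|+|s-1|+w. \tag{7}$$

Given the history through period $k$, the variables $y-u$ and $s-1$ have mean zero and variance at most $1/(\beta M)$. Since $w\ge1/\sqrt M$, it follows that $E\zeta\le3w/\sqrt\beta$.

*Step 3: short horizons.* Suppose $w>1/\sqrt M$. Then $w=\sqrt\beta/(12T)$, so $E\zeta\le1/(4T)$. Sum (7) over $k=j,\dots,j+T-2$, take expectations, and multiply by $2a\le1$. This proves the lemma in this case.

*Step 4: long horizons.* Suppose $w=1/\sqrt M$. Let $f(t)$ be the point of $[1/12,11/12]$ nearest to $t$. Since $f$ is nondecreasing and $1$-Lipschitz, (7) gives

$$f(u')-f(u)\le X^{k+1}+\big[f(u+\zeta)-f(u)\big].$$

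We bound the conditional expectation of the bracket in three cases.

- If $u>11/12$, the bracket is zero.
- If $1/24\le u\le11/12$, its expectation is at most $3w/\sqrt\beta$. By (6) and the choice of $a$, this is at most $W^k/(2a)$.
- If $u<1/24$, the bracket is at most one, and it vanishes unless $\zeta>1/24$. Since $w\le1/72$, that event requires $|y-u|>1/72$ or $|s-1|>1/72$. Both $\beta My$ and $\beta Ms$ are sums of at most $M$ independent indicators. By Hoeffding's inequality the probability is at most $4e^{-2\gamma M}$.

In every case,

$$E\,f(u')-f(u)\le E\,X^{k+1}+\frac{W^k}{2a}+4e^{-2\gamma M}.$$

Sum over $k=j,\dots,j+T-2$. Because $T\le e^{\gamma M}$ and $\gamma M\ge4$, the last terms total at most $4e^{-4}<1/12$. Also $|f(t)-t|\le1/12$ on $[0,1]$. Therefore

$$E\,u_j^{j+T-1}\le u_j^j+\frac14+E\sum_{k=j}^{j+T-2}\Big(X^{k+1}+\frac{W^k}{2a}\Big).$$

Multiplying by $2a\le1$ completes the proof. ∎
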